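\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\SetAlgorithmName{Mechanism}{Mechanism}{List of Mechanisms}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\SW}{\text{SW}}
\newcommand{\opt}{\text{OPT}}
\newcommand{\mech}{\text{MECH}}

\title{\bf Truthful Facility Location with Limited Resources and Known Positions: A Subpolynomial Approximation in Every Metric Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks
\maketitle

\begin{abstract}
A planner must choose one of $k$ facilities and one of $m$ candidate locations for it. The agents have known positions, and each of them privately approves a non-empty set of facilities. On the line, strategyproof mechanisms are known to achieve a constant fraction of the optimal social welfare. In general metric spaces, existing techniques give an approximation ratio of only $\min\{k,m\}$. We design a polynomial-time randomized mechanism that is strategyproof in expectation and has approximation ratio
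\[
O(\log^3(km))\cdot 2^{O(\sqrt{\log m\,\cdot\,\log\log(km)})}=(km)^{o(1)}
\]
in every metric space, for any number of agents. The bound holds for arbitrary known non-negative values of the agents for the locations. With one more logarithmic factor, it extends to building several facilities under a budget, provided that utilities are additive and facilities may share a location. We also show that deterministic strategyproof mechanisms cannot achieve a constant ratio in general metric spaces when $k$ and $m$ are unbounded. Those whose outcome is unaffected by the withdrawal of approvals for losing facilities have ratio $\Omega(\sqrt m)$ already for $k=2m$.
\end{abstract}

\section{Introduction}\label{sec:intro}
Many public decisions have two parts: what to provide, and where to provide it. A region that can afford a single new clinic has to settle both its specialty and its site. The authorities know where people live, and hence how convenient each site is for each resident. They have to ask which specialties the residents need, and they cannot use payments to discourage false answers. \emph{Approximate mechanism design without money} \citep{PT13} asks how much welfare can be secured in such situations by a \emph{strategyproof} mechanism, under which lying never pays.

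\citet{DFV23} modeled this decision as facility location with limited resources, and \citet{KV25} added the constraint that the site must come from a given set of candidate locations. Either part of the decision is easy in isolation. If the location is fixed, choosing the best facility for it is strategyproof, and the same is true of choosing the best location for a fixed facility. The difficulty comes from their interaction. An agent that needs two facilities may conceal one of them, because the other would be built closer to its home.

Both papers place the agents in the interval $[0,1]$. The geometry then removes most of the difficulty, since one or two locations, selected before any preferences are reported, suffice for a constant approximation. A general metric space need not have such a small set of representative locations. The mechanism must use the reports to search among all the locations, and the best one may be a compromise that is nobody's first choice. The only agents that can reveal this location are agents that would rather see another one win. We ask whether a strategyproof mechanism can carry out this search without losing a polynomial factor in welfare, and show that it can.

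\subsection{Our Contribution}
We study the known-positions setting of \citet{KV25} in general metric spaces, with $k$ facilities, $m$ candidate locations, and agents that each approve at least one facility. One of their mechanisms has approximation ratio $k$ by an argument that does not use the line, and building the best facility at a uniformly random location gives ratio $m$. We are not aware of any earlier bound better than $\min\{k,m\}$.

Our main result, in Section~\ref{sec:rand}, is a polynomial-time randomized mechanism that is strategyproof in expectation and has approximation ratio at most
\[
m^{1/q}\cdot(32L)^{q+2}\qquad\text{for every } q\in\{1,\dots,L\},\text{ where } L=\lceil\log_2(km)\rceil.
\]
This is $m^{\varepsilon}\cdot\mathrm{polylog}(km)$ for every constant $\varepsilon>0$, and $(km)^{o(1)}$ for the best choice of $q$. The mechanism is exactly strategyproof, always builds a facility, and uses neither payments nor verification. It works for any known non-negative values of the agents for the locations, so it also covers asymmetric travel times and agent-specific service radii. Knowledge of the positions is essential: without it, no strategyproof mechanism beats the ratio $km$ of a uniformly random solution (see Section~\ref{sec:model}).

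The idea is to let every location $y$ keep its own tally of the support for all solutions. When it evaluates a solution at another location $x$, this tally leaves out the agents that do not clearly prefer $x$ to $y$. Such agents can then support a facility at $x$ without harming $y$. A linear program forces the tallies of different locations to agree approximately, and we construct a lottery for which approximate agreement is enough for exact strategyproofness. Random sampling of the locations limits the welfare that the linear program discards.

Section~\ref{sec:det} shows that the deterministic approach used on the line does not extend. When $k\geq4^m$, every deterministic strategyproof mechanism has ratio $\Omega(\sqrt{\log m/\log\log m})$, so no constant is achievable. The bound becomes $\Omega(\sqrt m)$, already for $k=2m$, if the mechanism is unaffected by the withdrawal of approvals for losing facilities. Both known-positions mechanisms of \citet{KV25} have this property. For the same $k$, our mechanism has ratio $m^{o(1)}$.

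In Section~\ref{sec:budget} we turn to the multiwinner and participatory budgeting extensions proposed by \citet{KV25}. For additive utilities and facilities that may share a location, we again obtain ratio $(km)^{o(1)}$ in every metric space.

Our upper bounds are asymptotic, and they do not improve the constants known for the line. We also do not prove that they are tight; see Section~\ref{sec:open}.

\subsection{Related Work}
We refer to \citet{survey} for a survey of truthful facility location, and discuss here the closest models and the origins of our tools.

\citet{DFV23} obtained constant approximation ratios when the chosen facility can be built anywhere in $[0,1]$. With candidate locations in $[0,1]$ and known positions, \citet{KV25} gave a deterministic mechanism with ratio about $2.325$, and lower bounds of $3/2$ for deterministic and $6/5$ for randomized mechanisms. \citet{ELZ22} considered a related multiwinner problem on the line, in which approvals are determined by distance. Recent work on heterogeneous facilities has moved to general graphs with private preferences \citep{KV26a} and to general metric spaces with private positions \citep{KV26b}. In those two papers there are two facilities, both are built, and the objective is a cost, so the choice of what to build does not arise.

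Public values combined with private approvals also appear in the assignment model of \citet{DG10}, where the goods are private. For public decisions with entirely private normalized utilities, the truthful mechanisms of \citet{FM14} lose a factor that is polynomial in the number of alternatives. The exponential mechanism of \citet{MT07} is nearly optimal but only approximately truthful. Exact truthfulness has been recovered by giving the designer additional powers, such as restricting how agents react to the outcome \citep{NST12} or verifying some reports \citep{FTZ15}.

Several ingredients of our mechanism are borrowed. Computing the share of each recipient from a view that excludes the interested party is the principle behind impartial division \citep{dCMT08}, and it is also used in auctions with interdependent values \citep{EFGMM23}. Our linear program is a Lipschitz extension of the kind introduced for node differential privacy by \citet{KNRS13}, and our weights are exponential as in \citet{MT07}. The sampling step combines isolation in the style of \citet{VV86} with the pigeonhole argument familiar from region growing \citep{Awe85}. The new ingredient is the lottery of Section~\ref{sec:lottery}. It provides exact incentives even though an agent may care about many outcomes at once and no probability may be discarded.

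\section{The Model}\label{sec:model}
There are $n$ agents, $k\geq2$ facilities indexed by $[k]=\{1,\dots,k\}$, and a set $C$ of $m\geq2$ candidate locations. The agents and the locations are known points of a metric space, whose distance $d$ is normalized to be at most $1$. The \emph{value} of agent $i$ for location $x$ is $v_i(x)=1-d(i,x)$. Agent $i$ also has a private non-empty \emph{approval set} $A_i\subseteq[k]$. We write $N_j=\{i:j\in A_i\}$.

A \emph{solution} $(j,x)\in[k]\times C$ builds facility $j$ at location $x$. The \emph{utility} of agent $i$ is $v_i(x)$ if $j\in A_i$, and $0$ otherwise. The \emph{social welfare} is
\[
\SW(j,x)=\sum_{i\in N_j}v_i(x).
\]
A \emph{mechanism} maps the known values and the reported approval sets to a probability distribution over solutions. It is \emph{strategyproof} (in expectation) if reporting $A_i$ maximizes the expected utility of each agent $i$, whatever the others report. We denote by $\opt$ the largest social welfare of a solution and by $\mech$ the expected social welfare of the mechanism. The \emph{approximation ratio} is the supremum of $\opt/\mech$ over the instances with the given $k$ and $m$. Logarithms are to base $2$, except for $\ln$.

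\paragraph{Metrics and arbitrary values.}
Up to scaling, every matrix of non-negative values arises from a metric. Scale the values into $[0,1/2]$, set $d(i,x)=1-v_i(x)$, and set all other distances between distinct points to $1$. All non-zero distances lie in $[1/2,1]$, so the triangle inequality holds. Scaling affects neither incentives nor ratios, so from now on we work with arbitrary non-negative values.

\paragraph{Private positions.}
If positions could be misreported, no ratio below $km$ would be possible. This follows by adapting the proof of Theorem~3.2 of \citet{KV25}. For each $x\in C$, add a point $x'$ at distance $1-\varepsilon$ from $x$, and let all other distances be $1$. For each solution $(j,x)$, place at $x'$ an agent that approves only $j$. Some solution $(j,x)$ has probability at most $1/(km)$, and by strategyproofness this probability cannot rise when the corresponding agent moves to $x$. After the move, $\opt=1$ and $\mech\leq1/(km)+\varepsilon$.

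\section{Deterministic Mechanisms}\label{sec:det}
Both lower bounds in this section use a distinguished location $z$, the \emph{hub}, and the set $Y=C\setminus\{z\}$ of the remaining locations. There are two kinds of agents. A \emph{resident} has significant value for only one location of $Y$. A \emph{commuter} has value $1$ for the hub, but prefers certain locations of $Y$. We will lead the mechanism to a profile in which many commuters approve the same facility, and yet the hub is not used.

We say that a deterministic mechanism \emph{ignores losers} if its solution stays the same whenever an agent withdraws its approval of a facility that is not built. An example is any mechanism that maximizes, with fixed tie-breaking, a score of $(j,x)$ that depends on the reports only through $N_j$ and is non-decreasing in $N_j$.

\begin{theorem}\label{thm:losers}
For $m\geq9$ and $k\geq2m$, every deterministic strategyproof mechanism that ignores losers has approximation ratio at least $\lfloor\sqrt{(m-1)/2}\rfloor$.
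\end{theorem}

\begin{proof}
Let $r=\lfloor\sqrt{(m-1)/2}\rfloor$, and suppose that the ratio is less than $r$. We use a facility $F_0$, a facility $F_y$ for each $y\in Y$, and facilities $H_1,\dots,H_{r-1}$. Nobody approves any other facility. Each $y\in Y$ has $r-1$ residents with value $2$ for $y$, and one commuter with value $2$ for $y$ and $1$ for $z$. All other values are $0$. The $\ell$-th resident of $y$ always approves $H_\ell$, and the commuter of $y$ always approves $F_y$.

For $S,E\subseteq Y$ with $S\neq\varnothing$, let $I(S,E)$ be the profile in which, in addition, the residents of each $y\in S$ approve $F_y$ and the commuter of each $y\in E$ approves $F_0$. The solutions $(F_y,y)$ with $y\in S$ have welfare $2r$. Every other solution, except possibly $(F_0,z)$, has welfare at most $2$ and cannot be chosen.

Start from $I(Y,\varnothing)$ and repeatedly delete the chosen location from $S$. Reversing the order of the deletions, we obtain an enumeration $y_1,\dots,y_{m-1}$ of $Y$ such that $(F_{y_\ell},y_\ell)$ is chosen in $I(S_\ell,\varnothing)$, where $S_\ell=\{y_1,\dots,y_\ell\}$. We show by induction that it is also chosen in $I(S_\ell,S_\ell)$.

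First consider $I(S_\ell,S_{\ell-1})$. Facility $F_0$ is not built there. This is clear for $\ell=1$. For $\ell>1$, withdrawing the residents' approvals of $F_{y_\ell}$ would otherwise show that $F_0$ is built in $I(S_{\ell-1},S_{\ell-1})$, contrary to the induction hypothesis. We may therefore withdraw all approvals of $F_0$ without changing the solution, which must be $(F_{y_\ell},y_\ell)$. Consequently, in $I(S_\ell,S_\ell)$, the commuter of $y_\ell$ can obtain utility $2$ by concealing $F_0$. By strategyproofness, the solution of $I(S_\ell,S_\ell)$ is $(F_{y_\ell},y_\ell)$ as well.

In $I(Y,Y)$ we thus have $\mech=2r$, whereas $\SW(F_0,z)=m-1\geq2r^2$, a contradiction.
\end{proof}

A general mechanism may let the supporters of a losing facility influence the location of the winner, so the order used above can change at every step. We deal with this by running many copies of the argument in parallel and keeping those that behave alike.

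\begin{theorem}\label{thm:det}
For $k\geq4^m$, every deterministic strategyproof mechanism has approximation ratio $\Omega(\sqrt{\log m/\log\log m})$.
\end{theorem}

\begin{proof}
Let $r$ be the largest integer with $r^{2r}\leq m-1$. Then $r=\Theta(\log m/\log\log m)$, and we may assume that $r\geq2$. Each $y\in Y$ has $T=\lceil r^{3/2}\rceil$ residents. There is also one commuter for every \emph{round} $t\in[r]$ and every \emph{home set} $B\subseteq Y$. Hence $n=T(m-1)+r2^{m-1}\leq k-2$. With $\varepsilon=1/n$, the values are as follows.
\begin{itemize}
\item A resident of $y$ has value $2$ for $y$, value $\varepsilon$ for the rest of $Y$, and value $0$ for $z$.
\item A commuter has value $1$ for $z$. Its values on $Y$ are pairwise distinct. They lie in $(1,2]$ on its home set and in $(0,\varepsilon]$ elsewhere.
\end{itemize}
Each agent always approves a personal facility that nobody else approves. Apart from this, it may approve only two facilities $F_1$ and $F_2$. Every profile that we use has the following properties: no resident approves $F_2$; all residents of some location approve $F_1$; at most $2r$ commuters approve $F_1$; and each location belongs to the home sets of at most $r$ commuters that approve $F_2$.

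In such a profile $\opt\geq2T$. The welfare is at most $4r+1$ for every personal facility, for $(F_1,z)$, for $(F_2,y)$ with $y\in Y$, and for $(F_1,y)$ if no resident of $y$ approves $F_1$. If the ratio is at least $2T/(4r+1)=\Omega(\sqrt r)$, we are done. Otherwise, the solution is always either $(F_2,z)$ or some $(F_1,y)$ such that a resident of $y$ approves $F_1$. In the latter case we say that $F_1$ \emph{wins}. Strategyproofness has four consequences for changes between such profiles.
\begin{itemize}
\item[(a)] \emph{If $F_1$ wins and an agent that approves neither $F_1$ nor $F_2$ adds $F_1$, then $F_1$ still wins.} Otherwise, this agent has utility $0$ in the new profile and gains by making its old report.

\item[(b)] \emph{If the solution is $(F_1,y)$ and a commuter $i$ that approves both facilities withdraws $F_2$, then the solution is unchanged.} In the new profile $i$ can secure $v_i(y)>0$, so the new solution is some $(F_1,y')$ with $v_i(y')\geq v_i(y)$. In the old profile $i$ can secure $v_i(y')$, so $v_i(y)\geq v_i(y')$. Hence $y'=y$.

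\item[(c)] \emph{If the solution is $(F_1,y)$ and a commuter that approves $F_1$ and has $y$ in its home set adds $F_2$, then the solution is unchanged.} In the new profile the commuter can secure utility more than $1$, so $F_1$ wins, and (b) applies.

\item[(d)] \emph{If the solution is $(F_1,y)$ and a commuter that approves both facilities and does not have $y$ in its home set withdraws $F_1$, then $F_1$ still wins.} Otherwise, this misreport raises its utility from at most $\varepsilon$ to $1$.
\end{itemize}

Write $I(\Pi,S)$ for the profile in which the commuters report according to $\Pi$, and the residents that approve $F_1$ are exactly those of the locations in $S$. For $t=0,\dots,r$, we construct reports $\Pi_t$ and a family $\mathcal S_t$ of $r^{2(r-t)}$ pairwise disjoint non-empty subsets of $Y$ such that:
\begin{itemize}
\item $F_1$ wins in $I(\Pi_t,S)$ for every $S\in\mathcal S_t$;
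\item in $\Pi_t$, facility $F_2$ is approved by exactly $r$ commuters from each of the first $t$ rounds and by no others, and those from the same round have disjoint home sets;
\item exactly $t$ of these commuters approve $F_1$, and no other commuter does.
\end{itemize}
For $t=0$, let no commuter approve $F_1$ or $F_2$, and take any $r^{2r}$ singletons. Then $(F_2,z)$ has welfare $0$, so $F_1$ wins.

For $t<r$, arrange the sets of $\mathcal S_t$ in a table with $r$ columns. For each column, take the commuter of round $t+1$ whose home set is the union of that column. Let $\Pi^+$ be obtained from $\Pi_t$ by having these $r$ commuters approve $F_1$.

Fix a row. By (a), $F_1$ wins in $I(\Pi^+,S)$ whenever $S$ is a non-empty union of sets of this row, and its location lies in $S$. Repeatedly deleting the set that contains the chosen location, we can order the sets of the row as $S_1,\dots,S_r$ so that the location in $I(\Pi^+,S_{\leq\ell})$ lies in $S_\ell$, where $S_{\leq\ell}=S_1\cup\dots\cup S_\ell$. Let $i_\ell$ be the commuter of the column of $S_\ell$, and let $\Pi^{(\ell)}$ be $\Pi^+$ with $i_1,\dots,i_\ell$ also approving $F_2$.

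We claim that $F_1$ wins in $I(\Pi^{(\ell)},S_{\leq\ell})$ for every $\ell\in[r]$. It wins in $I(\Pi^{(\ell-1)},S_{\leq\ell})$: we have just seen this for $\ell=1$, and for $\ell>1$ it follows from the claim for $\ell-1$ and (a). By (b), the solution there is the same as in $I(\Pi^+,S_{\leq\ell})$, so its location is in the home set of $i_\ell$. Now (c) proves the claim for $\ell$.

Start from $I(\Pi^{(r)},S_{\leq r})$. As long as at least two of $i_1,\dots,i_r$ approve $F_1$, one of them does not have the current location in its home set, because these sets are disjoint. By (d), that commuter can withdraw $F_1$, and $F_1$ still wins. We end with a single one of them approving $F_1$. This last commuter is the same for at least $|\mathcal S_t|/r^2$ rows. These rows end with the same reports, which we call $\Pi_{t+1}$. The unions $S_{\leq r}$ of $|\mathcal S_t|/r^2$ of them form $\mathcal S_{t+1}$. Throughout this step at most $t+r\leq2r$ commuters approve $F_1$, and each location is in the home set of at most one supporter of $F_2$ per round, so all profiles have the required properties.

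Finally, in $I(\Pi_r,S)$ with $S\in\mathcal S_r$, facility $F_1$ wins and so $\mech\leq2T+4r+1$. Since $\SW(F_2,z)=r^2$, the ratio is $\Omega(\sqrt r)$.
\end{proof}

\section{A Subpolynomial Randomized Mechanism}\label{sec:rand}
We now present our main result. Let $L=\lceil\log(km)\rceil$ and $\Gamma=32L$. Fix a \emph{default location} $c$ that maximizes $\sum_iv_i(x)$ over $x\in C$, and let $V=\sum_iv_i(c)$. These quantities do not depend on the reports. We assume that $V>0$, since otherwise every solution is optimal. Every agent approves some facility, so
\begin{equation}\label{eq:range}
V/k\leq\max_j\SW(j,c)\leq\opt\leq V.
\end{equation}

A natural attempt is to choose each solution with probability proportional to a weight that grows exponentially with its welfare. This is manipulable, because a true approval can draw probability away from solutions that the agent likes better. We instead give each solution $(j,x)$ a separate weight $w^y_{j,x}$ in the eyes of each location $y$. We first explain how to turn such weights into a lottery, and then how to obtain them from the reports.

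\subsection{The Lottery}\label{sec:lottery}
Fix a non-empty set $X\subseteq C$. All sums over locations in this subsection range over $X$. A \emph{weight system} consists of positive numbers $w^y_{j,x}$ for $j\in[k]$ and $x,y\in X$. We abbreviate $w_{j,x}=w^x_{j,x}$, and call the system \emph{balanced} if
\[
0.9\,w_{j,x}\leq w^y_{j,x}\leq w_{j,x}\qquad\text{for all }j,x,y.
\]
The balanced systems form a convex set. Define the totals
\[
W^y_x=\sum_jw^y_{j,x},\qquad W_x=W^x_x,\qquad Z_y=\sum_xW^y_x,\qquad Z=\sum_xW_x.
\]
Thus $Z_y$ is the total weight of all solutions in the eyes of $y$. Next, let
\begin{align*}
p_{j,x}&=\frac{1}{Z_x^2}\sum_yW^x_y\,w^y_{j,x}, & P_x&=\sum_jp_{j,x}, & P&=\sum_xP_x,\\
G_{j,x}&=\sum_yW_y\,\big(w_{j,x}+w^y_{j,x}\big), & G&=\sum_{j,x}G_{j,x}, & \rho_{j,x}&=\Big(1-\frac P3\Big)\frac{G_{j,x}}{G}.
\end{align*}
For a balanced system, the definitions immediately give
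\begin{equation}\label{eq:bounds}
0.9Z\leq Z_x\leq Z,\qquad
\frac{0.9\,w_{j,x}}{Z_x}\leq p_{j,x}\leq\frac{w_{j,x}}{Z_x},\qquad
1.9\,Zw_{j,x}\leq G_{j,x}\leq2Zw_{j,x}.
\end{equation}
In particular, $G\leq2Z^2$ and $P\leq10/9$, so $1-P/3>1/2$.

The \emph{lottery} of a balanced system has two events for each pair $(j,x)\in[k]\times X$:
\begin{itemize}
\item with probability $p_{j,x}/3$, facility $j$ is built at $x$;
\item with probability $\rho_{j,x}$, facility $j$ is built at the default location $c$.
\end{itemize}
These probabilities sum to $1$.

The next lemma describes the effect of raising a single weight $w^y_{j,x}$. No event of another pair becomes more likely. Moreover, the only total $P_z$ that can fall is that of $y$, and it falls at most twice as fast as $P_x$ rises.

\begin{lemma}\label{lem:lottery}
Fix $j\in[k]$ and $x,y\in X$, and let $\partial$ denote the partial derivative with respect to $w^y_{j,x}$. At every balanced system:
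\begin{itemize}
\item[(i)] $\partial p_b\leq0$ and $\partial\rho_b\leq0$ for every pair $b\neq(j,x)$;
\item[(ii)] $\partial P_x\geq0$, and $\partial P_z=0$ for every $z\notin\{x,y\}$;
\item[(iii)] if $y\neq x$, then $-2\,\partial P_x\leq\partial P_y\leq0$.
\end{itemize}
\end{lemma}

\begin{proof}
The formula for $p_{j',z}$ involves only the weights with subscript $(j',z)$ and the weights with superscript $z$. Hence $\partial p_b=0$ for every $b=(j',z)\neq(j,x)$ with $z\neq y$, which also shows that $\partial P_z=0$ for $z\notin\{x,y\}$. For $b=(j',y)\neq(j,x)$, we use $\partial W^y_x=\partial Z_y=1$ and \eqref{eq:bounds} to get
\begin{equation}\label{eq:cross}
\partial p_b=\frac{w^x_b}{Z_y^2}-\frac{2p_b}{Z_y}\in\left[-1.1\,\frac{w_b}{Z_y^2},\ -0.8\,\frac{w_b}{Z_y^2}\right].
\end{equation}
This proves the first part of (i). For the second part we will use the identity
\begin{equation}\label{eq:rho}
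\partial\ln\rho_b=-\frac{\partial P/3}{1-P/3}+\frac{\partial G_b}{G_b}-\frac{\partial G}{G}.
\end{equation}
We prove the remaining claims in two cases.

\medskip\noindent
{\bf (Case 1) $y\neq x$.}
Neither $Z_x$ nor any $W^x_z$ depends on $w^y_{j,x}$. Together with \eqref{eq:bounds} and \eqref{eq:cross}, this gives
\[
\partial P_x=\partial p_{j,x}=\frac{W^x_y}{Z_x^2}\geq0.9\,\frac{W_y}{Z^2},
\qquad
0\geq\partial P_y\geq-\frac{1.1\,W_y}{(0.9Z)^2}\geq-1.4\,\frac{W_y}{Z^2}.
\]
This proves (ii) and (iii), and shows that $\partial P\geq-W_y/(2Z^2)$. For $b\neq(j,x)$ we have $\partial G_b=0$, while $\partial G=\partial G_{j,x}=W_y$. Since $1-P/3>1/2$ and $G\leq2Z^2$, identity \eqref{eq:rho} yields
\[
\partial\ln\rho_b\leq\frac{W_y}{3Z^2}-\frac{W_y}{2Z^2}<0.
\]

\medskip\noindent
{\bf (Case 2) $y=x$.}
We have $P_x=Z_x^{-2}\sum_zW^x_zW^z_x$. The only term of the sum that depends on $w_{j,x}$ is the one with $z=x$, which equals $(W_x)^2$. By \eqref{eq:bounds}, $P_x\leq W_x/Z_x$, and so
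\[
\partial P=\partial P_x=\frac{2W_x}{Z_x^2}-\frac{2P_x}{Z_x}\geq0.
\]
This proves (ii). For $b\neq(j,x)$ we have $\partial G_b=w_b+w^x_b\leq2w_b$. Also, $G=Z^2+\sum_zW_zZ_z$, and hence $\partial G=2Z+Z_x+W_x\geq2.9Z$. By \eqref{eq:bounds} and \eqref{eq:rho},
\[
\partial\ln\rho_b\leq\frac{2}{1.9Z}-\frac{2.9}{2Z}<0.\qedhere
\]
\end{proof}

\subsection{The Mechanism}
The \emph{gain} of agent $i$ at location $x$ is
\[
g_i(x)=\max\{0,\ v_i(x)-v_i(c)\}.
\]
Lemma~\ref{lem:lottery}(iii) suggests that $i$ should be counted for $x$ in the eyes of another location $y$ only if $g_i(x)\geq2g_i(y)$. Accordingly, we define the sets of excluded agents
\[
D_{x,y}=\{i:g_i(x)<2g_i(y)\}\quad\text{for }y\neq x,\qquad D_{x,x}=\varnothing.
\]
These sets depend only on the known values.

Removing $D_{x,y}$ could change the support of a solution drastically, which would destroy balance. We therefore cap the contribution of each such set. Given $X$ and a number $\lambda>0$, the \emph{score} of a set $S$ of agents at $x\in X$ is
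\begin{equation}\label{eq:lp}
\sigma_x(S)=\max\bigg\{\sum_{i\in S}a_i\ :\ 0\leq a_i\leq g_i(x)\ \ \forall i\in S,\quad\sum_{i\in S\cap D_{x,y}}a_i\leq\lambda\ \ \forall y\in X\bigg\}.
\end{equation}
The weights are
\begin{equation}\label{eq:weights}
w^y_{j,x}=(10/9)^{\ell^y_{j,x}},\qquad\text{where}\qquad
\ell^y_{j,x}=\min\left\{16L,\ \left\lfloor\frac{\sigma_x(N_j\setminus D_{x,y})}{\lambda}\right\rfloor\right\}.
\end{equation}

\begin{lemma}\label{lem:weights}
For all reports, the system \eqref{eq:weights} is balanced. If an agent $i$ is added to $N_j$, then the weights of the other facilities are unchanged, no weight $w^y_{j,x}$ decreases, and $w^y_{j,x}$ increases only if $g_i(x)>0$ and $i\notin D_{x,y}$.
\end{lemma}

\begin{proof}
The score $\sigma_x$ is monotone under inclusion, since a feasible vector can be extended by zeros. Deleting the coordinates in $D_{x,y}$ from a feasible vector preserves feasibility and loses at most $\lambda$. Hence
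\[
\sigma_x(N_j)-\lambda\leq\sigma_x(N_j\setminus D_{x,y})\leq\sigma_x(N_j).
\]
It follows that $\ell^x_{j,x}-1\leq\ell^y_{j,x}\leq\ell^x_{j,x}$, so the system is balanced. The weight $w^y_{j,x}$ depends on the reports only through $N_j\setminus D_{x,y}$, it is monotone in this set, and it is unaffected by agents with $g_i(x)=0$. This gives the other claims.
\end{proof}

With probability $1/2$, our mechanism builds the best facility at the default location. Otherwise, it draws $X$ and $\lambda$ at random and runs the lottery. See Mechanism~\ref{mech:main}. It solves at most $km^2$ linear programs, and the weights are rational numbers with $O(L)$ bits, so the lottery can be computed exactly in polynomial time.

\begin{algorithm}[ht]
\caption{}\label{mech:main}
{\bf Input:} known values, reported approval sets\;
{\bf Output:} a random solution\;
$f\gets\arg\max_j\SW(j,c)$, with ties broken in a fixed order\;
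Toss a fair coin\;
Draw $t\in[2L]$ and $s\in[L]$ uniformly and independently\;
Put each candidate location in $X$ independently with probability $2^{-s}$\;
\eIf{the coin shows heads or $X=\varnothing$}
{\Return $(f,c)$\;}
{$\lambda\gets2V/\Gamma^{t+1}$\;
Compute the weight system \eqref{eq:weights}\;
\Return a solution drawn from the lottery of this system\;}
\end{algorithm}

We begin the analysis with incentives.

\begin{theorem}\label{thm:sp}
When the values are known, Mechanism~\ref{mech:main} is strategyproof in expectation. This holds even if approval sets may be empty.
\end{theorem}

\begin{proof}
The coin, $X$ and $\lambda$ are independent of the reports, so we may fix them. We also fix an agent $i$ with true approval set $A_i$, and the reports of the other agents.

Suppose that the mechanism returns $(f,c)$. If $i$ approves the facility chosen under its truthful report, it cannot do better. Otherwise, a misreport cannot lower the reported welfare of that facility, and cannot raise the reported welfare of any facility in $A_i$. So no facility in $A_i$ can become the winner.

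Now suppose that the lottery is used. For a balanced system and a facility $j$, let
\[
U_j=\sum_{x\in X}\Big(\frac{p_{j,x}}{3}\,v_i(x)+\rho_{j,x}\,v_i(c)\Big).
\]
The expected utility of $i$ is $U=\sum_{j\in A_i}U_j$. Since the probabilities sum to $1$,
\begin{equation}\label{eq:total}
\overline U:=\sum_{j\in[k]}U_j=v_i(c)+\frac13\sum_{z\in X}P_z\cdot\big(v_i(z)-v_i(c)\big).
\end{equation}
Move along the line segment from the system produced by a misreport of $i$ to the system produced by its truthful report. By Lemma~\ref{lem:weights} and convexity, every system on the segment is balanced. Consider a coordinate $w^y_{j,x}$ that changes along the segment, and let $\partial$ be the corresponding partial derivative. By Lemma~\ref{lem:lottery}(i), $\partial U_{j'}\leq0$ for all $j'\neq j$.
\begin{itemize}
\item If $j\notin A_i$, then the coordinate decreases by Lemma~\ref{lem:weights}, and $\partial U\leq0$.

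\item If $j\in A_i$, then Lemma~\ref{lem:weights} shows that the coordinate increases, that $v_i(x)-v_i(c)=g_i(x)>0$, and that $i\notin D_{x,y}$. The terms of $\overline U$ missing from $U$ have non-positive derivatives, so $\partial U\geq\partial\overline U$. If $y=x$, then \eqref{eq:total} and Lemma~\ref{lem:lottery}(ii) give
\[
3\,\partial\overline U=g_i(x)\,\partial P_x\geq0.
\]
If $y\neq x$, then $g_i(x)\geq2g_i(y)$. Using Lemma~\ref{lem:lottery}(ii)--(iii) and $v_i(y)-v_i(c)\leq g_i(y)$, we get
\[
3\,\partial\overline U\geq g_i(x)\,\partial P_x+g_i(y)\,\partial P_y\geq\big(g_i(x)-2g_i(y)\big)\,\partial P_x\geq0.
\]
In both cases $\partial U\geq0$.
\end{itemize}
By the chain rule, $U$ is non-decreasing along the segment. The truthful report is therefore at least as good for $i$ as the misreport.
\end{proof}

\subsection{The Approximation Ratio}
For a location $x$ and an integer $t\geq0$, let
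\[
h(x)=\max_j\sum_{i\in N_j}g_i(x)\qquad\text{and}\qquad\tau_t=V/\Gamma^t.
\]
The cap for $y$ in \eqref{eq:lp} can matter only if $h(y)$ is large. The lottery therefore does well when a single location of $X$ stands out.

\begin{lemma}\label{lem:isolated}
Let $\lambda=2\tau_{t+1}$. If some $x\in X$ has $h(x)>\tau_t$, and every other $y\in X$ has $h(y)\leq\tau_{t+1}$, then the lottery has expected social welfare at least $\tau_t/6$.
\end{lemma}

\begin{proof}
Let $j$ attain the maximum in $h(x)$. For every $y\in X\setminus\{x\}$,
\[
\sum_{i\in N_j\cap D_{x,y}}g_i(x)\leq2\sum_{i\in N_j}g_i(y)\leq2h(y)\leq\lambda.
\]
So $a_i=g_i(x)$ is feasible in \eqref{eq:lp}, and $\sigma_x(N_j)=h(x)>\tau_t=16L\lambda$. Consequently, $Z\geq w_{j,x}=(10/9)^{16L}$.

For $b=(j',z)\in[k]\times X$, write $\ell_b=\ell^z_{j',z}$ and $\mu_b=w_b/Z$. The distribution $\mu$ has at most $km$ outcomes, so its entropy is at most $L$. Thus
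\[
L\geq\sum_b\mu_b\log\frac{Z}{w_b}\geq\log(10/9)\cdot\Big(16L-\sum_b\mu_b\ell_b\Big).
\]
Since $\log(10/9)>1/7$, we obtain $\sum_b\mu_b\ell_b\geq9L$. By \eqref{eq:bounds}, the lottery chooses $b$ with probability at least $p_b/3\geq0.3\mu_b$. Moreover, $\SW(b)\geq\sigma_z(N_{j'})\geq\lambda\ell_b$. The expected social welfare is therefore at least
\[
0.3\cdot9L\lambda=\frac{2.7}{16}\,\tau_t\geq\frac{\tau_t}{6}.\qedhere
\]
\end{proof}

It remains to show that sampling isolates a good location often enough. Define
\[
R=\min_{q\in[L]}\ m^{1/q}\,\Gamma^{q+2}.
\]

\begin{theorem}\label{thm:ratio}
When every agent approves at least one facility, Mechanism~\ref{mech:main} has approximation ratio at most $R$. More generally, $\mech\geq\opt/R$ for every profile, possibly with empty approval sets, in which $\opt\geq2V/\Gamma^L$.
\end{theorem}

\begin{proof}
Since $\Gamma^L\geq2^L\geq2k$, the first claim follows from the second by \eqref{eq:range}. So assume that $\opt\geq2\tau_L$, and fix $q\in[L]$.

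If $\SW(f,c)\geq\opt/2$, then $\mech\geq\opt/4$ and we are done. Otherwise, let $h^*=\max_{x\in C}h(x)$. From $v_i(x)\leq v_i(c)+g_i(x)$ we get $\opt\leq\SW(f,c)+h^*$, and hence
\[
\tau_L\leq\opt/2<h^*\leq V=\tau_0.
\]
Let $t_0$ be the smallest integer with $\tau_{t_0}<h^*$. Then $1\leq t_0\leq L$ and $\tau_{t_0}\geq h^*/\Gamma$.

Let $m_t$ be the number of locations $x\in C$ with $h(x)>\tau_t$. Since $m_{t_0}\geq1$ and $m_{t_0+q}\leq m$, there is an index $t\in\{t_0,\dots,t_0+q-1\}\subseteq[2L]$ with
\[
m_{t+1}\leq m^{1/q}\,m_t.
\]
For this index, $\tau_t\geq h^*/\Gamma^q\geq\opt/(2\Gamma^q)$. Let $s=\lceil\log(2m_{t+1})\rceil$. Then $s\in[L]$, because $2m_{t+1}\leq km$, and
\[
\frac{1}{4m_{t+1}}\leq2^{-s}\leq\frac{1}{2m_{t+1}}.
\]

With probability $1/(4L^2)$, the coin shows tails and the mechanism draws these values of $t$ and $s$. Given this, the hypothesis of Lemma~\ref{lem:isolated} holds if $X$ contains exactly one of the $m_{t+1}$ locations with $h>\tau_{t+1}$, and that location is among the $m_t$ with $h>\tau_t$. This happens with probability
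\[
m_t\,2^{-s}\,(1-2^{-s})^{m_{t+1}-1}\geq\frac{m_t}{4m_{t+1}}\cdot\frac12\geq\frac{1}{8m^{1/q}}.
\]
Welfare is always non-negative, so
\[
\mech\geq\frac{1}{4L^2}\cdot\frac{1}{8m^{1/q}}\cdot\frac16\cdot\frac{\opt}{2\Gamma^q}
=\frac{\opt}{384L^2\,m^{1/q}\,\Gamma^q}\geq\frac{\opt}{m^{1/q}\,\Gamma^{q+2}}.\qedhere
\]
\end{proof}

The parameter $q$ appears only in the analysis. Choosing $q=\lceil\sqrt{\log m/\log\Gamma}\rceil$ gives $R\leq\Gamma^3\cdot2^{2\sqrt{\log m\cdot\log\Gamma}}$, and hence our main result.

\begin{corollary}\label{cor:main}
For known positions in any metric space and non-empty private approval sets, Mechanism~\ref{mech:main} is strategyproof in expectation and has approximation ratio at most
\[
O(\log^3(km))\cdot2^{O(\sqrt{\log m\,\cdot\,\log\log(km)})}=(km)^{o(1)}.
\]
\end{corollary}

\section{Several Facilities under a Budget}\label{sec:budget}
Suppose now that facility $j$ has a known cost $\kappa_j\in(0,1]$ and that the budget is $1$. A solution selects a set of facilities of total cost at most $1$ and assigns a candidate location to each of them. Different facilities may receive the same location. The utility of an agent is the sum of its values for the locations of the selected facilities that it approves. Equal costs give the multiwinner problem in which at most a given number of facilities can be built.

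\begin{theorem}\label{thm:budget}
In the budgeted problem with known values, non-empty approval sets, additive utilities and shared locations, there is a mechanism that is strategyproof in expectation and has approximation ratio at most $4LR=(km)^{o(1)}$.
\end{theorem}

\begin{proof}
Draw $\ell$ uniformly from the powers of two in $[k]$, of which there are at most $L$. Assign every facility of cost at most $1/\ell$ to one of $\ell$ groups, uniformly and independently. Run Mechanism~\ref{mech:main} on each non-empty group, keeping the parameters $L$, $\Gamma$, $c$ and $V$ of the whole instance. This builds at most $\ell$ facilities, so the budget is respected.

The proofs of Theorem~\ref{thm:sp} and of the second claim of Theorem~\ref{thm:ratio} apply unchanged to any non-empty subset of the facilities. The groups are independent of the reports and utilities are additive, so the combined mechanism is strategyproof.

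Let $o_j=\max_x\SW(j,x)$, and let $O$ be an optimal set of facilities, so that $\opt=\sum_{j\in O}o_j$. Let $O_\ell$ consist of those $j\in O$ for which $\ell$ is the largest power of two not exceeding $\min\{k,1/\kappa_j\}$. Then $|O_\ell|\leq2\ell$, because either $2\ell>k$ or every member of $O_\ell$ costs more than $1/(2\ell)$.

For a non-empty group $K$, let $\opt_K=\max_{j\in K}o_j$. Condition on $\ell$, and for $j\in O_\ell$ let $n_j$ be the number of members of $O_\ell$ in the group of $j$. Then $\sum_K\opt_K\geq\sum_{j\in O_\ell}o_j/n_j$. Since $\mathbb E[n_j]\leq3$, Jensen's inequality gives $\mathbb E[1/n_j]\geq1/3$. Averaging over $\ell$, we obtain
\[
\mathbb E\Big[\sum_K\opt_K\Big]\geq\frac{\opt}{3L}.
\]

Theorem~\ref{thm:ratio} applies to every group with $\opt_K\geq2V/\Gamma^L$. Each facility is affordable on its own, so $V\leq k\cdot\opt$ by \eqref{eq:range}. Also, $\Gamma^L\geq L\cdot32^L\geq L(2k)^5$. Hence the other groups contribute at most $k\cdot2V/\Gamma^L\leq\opt/(12L)$ to the sum above. We conclude that
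\[
\mech\geq\frac1R\Big(\frac{\opt}{3L}-\frac{\opt}{12L}\Big)=\frac{\opt}{4LR}.\qedhere
\]
\end{proof}

\section{Conclusion and Open Problems}\label{sec:open}
With known positions and non-empty approval sets, a planner can truthfully decide both what to build and where, in any metric space, while losing a factor that is subpolynomial in the number of solutions. With private positions the loss is linear in this number. The constant deterministic guarantees known for the line do not carry over to general metric spaces.

The main open question is the optimal ratio of randomized mechanisms, for which we have no super-constant lower bound. The only super-polylogarithmic loss in our analysis comes from isolating a location. Avoiding it appears to require a lottery that tolerates much larger disagreement between the weights. We also do not know whether the polynomial bound of Theorem~\ref{thm:losers} holds for all deterministic mechanisms, or whether a subpolynomial ratio can be achieved by a distribution over deterministic strategyproof mechanisms.

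Our mechanism uses the fact that an agent values all its approved facilities equally at any given location. It would be interesting to allow known values that depend on the facility as well. Other directions are to obtain the same guarantee for all profiles with empty approval sets, and to handle several facilities that must be built at distinct locations.

\begin{thebibliography}{99}

\bibitem[Awerbuch(1985)]{Awe85}
B.~Awerbuch. Complexity of network synchronization. \emph{Journal of the ACM}, 32(4), 1985.

\bibitem[Chan et~al.(2021)]{survey}
H.~Chan, A.~Filos-Ratsikas, B.~Li, M.~Li, and C.~Wang. Mechanism design for facility location problems: A survey. In \emph{IJCAI}, 2021.

\bibitem[de~Clippel et~al.(2008)]{dCMT08}
G.~de~Clippel, H.~Moulin, and N.~Tideman. Impartial division of a dollar. \emph{Journal of Economic Theory}, 139:176--191, 2008.

\bibitem[Deligkas et~al.(2023)]{DFV23}
A.~Deligkas, A.~Filos-Ratsikas, and A.~A. Voudouris. Heterogeneous facility location with limited resources. \emph{Games and Economic Behavior}, 139, 2023. arXiv:2105.02712.

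\bibitem[Dughmi and Ghosh(2010)]{DG10}
S.~Dughmi and A.~Ghosh. Truthful assignment without money. In \emph{EC}, 2010.

\bibitem[Eden et~al.(2023)]{EFGMM23}
A.~Eden, M.~Feldman, K.~Goldner, S.~Mauras, and D.~Mohan. Constant approximation for private interdependent valuations. In \emph{FOCS}, 2023.

\bibitem[Elkind et~al.(2022)]{ELZ22}
E.~Elkind, M.~Li, and H.~Zhou. Facility location with approval preferences: Strategyproofness and fairness. In \emph{AAMAS}, 2022.

\bibitem[Filos-Ratsikas and Miltersen(2014)]{FM14}
A.~Filos-Ratsikas and P.~B. Miltersen. Truthful approximations to range voting. In \emph{WINE}, 2014. arXiv:1307.1766.

\bibitem[Fotakis et~al.(2015)]{FTZ15}
D.~Fotakis, C.~Tzamos, and E.~Zampetakis. Who to trust for truthfully maximizing welfare? arXiv:1507.02301, 2015.

\bibitem[Kanellopoulos and Voudouris(2025)]{KV25}
P.~Kanellopoulos and A.~A. Voudouris. Truthful facility location with candidate locations and limited resources. arXiv:2505.03391, 2025.

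\bibitem[Kanellopoulos and Voudouris(2026a)]{KV26a}
P.~Kanellopoulos and A.~A. Voudouris. Discrete truthful heterogeneous two-facility location: The line and beyond. arXiv:2607.21046, 2026.

\bibitem[Kanellopoulos and Voudouris(2026b)]{KV26b}
P.~Kanellopoulos and A.~A. Voudouris. Truthful two-facility location with candidate locations in metric spaces. arXiv:2610.18006, 2026.

\bibitem[Kasiviswanathan et~al.(2013)]{KNRS13}
S.~P. Kasiviswanathan, K.~Nissim, S.~Raskhodnikova, and A.~Smith. Analyzing graphs with node differential privacy. In \emph{TCC}, 2013.

\bibitem[McSherry and Talwar(2007)]{MT07}
F.~McSherry and K.~Talwar. Mechanism design via differential privacy. In \emph{FOCS}, 2007.

\bibitem[Nissim et~al.(2012)]{NST12}
K.~Nissim, R.~Smorodinsky, and M.~Tennenholtz. Approximately optimal mechanism design via differential privacy. In \emph{ITCS}, 2012.

\bibitem[Procaccia and Tennenholtz(2013)]{PT13}
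A.~D. Procaccia and M.~Tennenholtz. Approximate mechanism design without money. \emph{ACM Transactions on Economics and Computation}, 1(4), 2013.

\bibitem[Valiant and Vazirani(1986)]{VV86}
L.~G. Valiant and V.~V. Vazirani. NP is as easy as detecting unique solutions. \emph{Theoretical Computer Science}, 47, 1986.

\end{thebibliography}

\end{document}
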